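# Mean Estimation from Single-bit Measurements over an Exponentially Wide Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ encoders observes one sample from $\mathcal N(\theta,1)$ and sends one bit, without interaction. The mean lies in an interval of length $\Delta$, where $\Delta\to\infty$ and $m=n-\log_2\Delta\to\infty$. We find the sharp asymptotics of the minimax risk under the locally quadratic loss $\ln(1+(\hat\theta-\theta)^2)$. The answer is a variational problem over one periodic detection region. When $m/n$ is below a positive constant, we show that a square wave solves it. When $m/n\to0$, the risk is asymptotic to $1/(m\ln2)$, twice the corresponding CEO distortion. For squared error, the same formula holds if $\Delta\le2^{\alpha_0n}$, for a constant $\alpha_0>0$, and there the range does not affect the leading constant. For squared error and small $m/n$, the formula fails.

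## I. DISTRIBUTED ESTIMATION OVER A WIDE RANGE

Encoder $i$ observes $X_i=\theta+Z_i$, where $Z_1,\dots,Z_n$ are independent standard normal variables, and sends $M_i=\mathbf 1\{X_i\in A_i\}$. Its *detection region* $A_i$ is an arbitrary Borel set fixed in advance.

In [1] the prior on $\theta$ stays fixed as $n$ grows, and the gap between the risk and the CEO distortion is proposed as a measure of the value of block coding. The CEO formula contains the logarithm of the width of the prior, a term that is negligible in that limit. We ask what happens when it is not. Since $n$ bits can distinguish $2^n$ locations, how accurately can they estimate a mean whose range is exponential in $n$?

Let $\theta\in[0,\Delta]$, and put
$$m=n-\log_2\Delta,\qquad r=\frac{m\ln2}{n}.$$
Thus $r$ is the number of nats per encoder left after paying for the range. We assume throughout that $\Delta\to\infty$ and $m\to\infty$. Minimizing over regions and estimators, define
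$$R_n=\inf\sup_\theta\mathbb E\ln\big(1+(\hat\theta-\theta)^2\big),\qquad D_n=\inf\sup_\theta\mathbb E(\hat\theta-\theta)^2 .$$
The first loss is quadratic for small errors, but exponentially rare gross errors do not dominate it. It reflects the distinction between weak-noise and anomalous errors in analog modulation [2].

Write $\phi,\Phi$ for the standard normal density and distribution function, and $h$ for binary entropy in nats. For a region $A$ with $p=\phi*\mathbf 1_A$, the entropy and Fisher information of the message at $\theta$ are
$$h_A=h(p),\qquad j_A=\frac{p'^2}{p(1-p)}.\tag{1}$$
For periodic $A$, let $H(A)$ and $J(A)$ be their averages over a period, and set
$$K(r)=\sup\{J(A):A\text{ periodic},\ H(A)\le r\}.$$
We prove the following.

- $R_n\sim1/(nK(r))$ (Theorems 2 and 3).
- $K(r)\le r$, and $K(r)/r\to1$ as $r\to0$ (Theorem 6). Hence $R_n\sim1/(m\ln2)$ when $m/n\to0$.
- There is $r_1>0$ such that a square wave attains $K(r)$ for $0<r\le r_1$ (Theorem 8).
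- There is $\alpha_0>0$ such that $nD_n\to1/K(\ln2)$ if $\Delta\le2^{\alpha_0n}$. In all cases $D_n\ge(1-o(1))\pi/(2m)$ (Theorem 11).

We do not compute $r_1$ or $\alpha_0$, evaluate $K$ above $r_1$, or find the sharp constant of $D_n$ for larger $\Delta$.

The closest earlier result is due to Cai and Wei [3], who show that $D_n$ is of order $1/m$, without the constant. They use Gray-code bits to localize $\theta$ and separate periodic bits to refine the estimate. Order-optimal non-adaptive schemes under moment assumptions appear in [4], [5]. The sharp constants in [1], [6] concern a fixed range. Barnes and Özgür [7] prove an inequality that gives $j_A\le2h_A$ pointwise. Theorem 6 shows that averaging over $\theta$ improves this constant to exactly $1$.

### A. The CEO Benchmark

For a normal prior with standard deviation $\Delta$, the sum-rate formula of [8], in the form [1, Eq. (3)], says that the CEO distortion $D^\star$ solves
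$$2nr=\ln\frac1{D^\star}-n\ln\Big(1-\frac1{nD^\star}+\frac1{n\Delta^2}\Big).$$
This forces $1\le1/D^\star\le2nr+1$ for large $n$, so the first term on the right is $o(nr)$. Therefore
$$D^\star\sim\frac1{n(1-e^{-2r})}.\tag{2}$$
As $r\to\ln2$ we recover the value $4/(3n)$ of [1]. As $r\to0$ we get $1/(2m\ln2)$.

### B. Entropy and Information of a Detection Region

We extend (1) to measurable $f:\mathbb R\to[0,1]$ by taking $p=\phi*f$, and identify sets with their indicators. Call $f$ *trivial* if it is a.e. $0$ or a.e. $1$, and put $h_f=j_f=0$ in that case. Otherwise let $y=\Phi^{-1}(p)$. Define
$$\ell(t)=\ln\frac{\Phi(t)}{\Phi(-t)},\qquad \eta(t)=\phi(t)\ell'(t)=\frac{\phi^2(t)}{\Phi(t)\Phi(-t)},$$
so that $j_f=\eta(y)y'^2$. Owen's formula [9] states that
$$\Phi(t)\Phi(-t)=\frac1\pi\int_0^1\frac{e^{-t^2(1+u^2)/2}}{1+u^2}\,du.\tag{3}$$
It gives
$$\ell''(t)=t\,\omega(t)\,\ell'(t),\tag{4}$$
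where $\omega(t)\in(0,1)$ is the mean of $u^2$ under the density proportional to the integrand in (3). This mean decreases in $|t|$. Below, $c$ and $C$ denote positive absolute constants.

**Lemma 1:**

(i) For nontrivial $f$ we have $|y'|\le1$. Equality at one point forces $f$ to be a half-line.

(ii) $j_f\le\frac4\pi\sqrt{p(1-p)}$.

(iii) If $f=g$ on $[\theta-d,\theta+d]$, then $|h_f-h_g|+|j_f-j_g|\le Ce^{-d^2/8}$ at $\theta$.

*Proof:* We have $p'=\mathbb E[Zf(\theta+Z)]$. By the Neyman–Pearson lemma, for given $p$ only half-lines maximize $|p'|$, and the maximum is $\phi(y)$. This is (i).

Jensen's inequality in (3) gives $\Phi(t)\Phi(-t)\ge\frac14e^{-2t^2/\pi}\ge\frac14e^{-2t^2/3}$. Hence $\eta(t)\le\frac4\pi\sqrt{\Phi(t)\Phi(-t)}$, and (ii) follows.

In (iii), both $|p_f-p_g|$ and $|p_f'-p_g'|$ are at most $\epsilon=e^{-d^2/2}$. The bound for $h$ follows from its Hölder continuity. Write $w=p(1-p)$. If $w_f\le\sqrt\epsilon$, then $j_f,j_g\le C\epsilon^{1/4}$ by (ii). Otherwise
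$$|j_f-j_g|\le\frac{|p_f'^2-p_g'^2|+j_g|w_f-w_g|}{w_f}\le C\sqrt\epsilon.\qquad\square$$

By (iii), placing pieces of regions side by side changes the integrals of $h_A$ and $j_A$ by at most $C$ per junction. Concatenating long pieces of two periodic regions, with a small proportion of empty space, shows that $K$ is concave. It is also nondecreasing, positive for $r>0$, and zero at $0$. In particular,
$$K(ar)\le aK(r)\quad(a\ge1),\qquad K(r)\ge cr\quad(r\le\ln2).\tag{5}$$

### C. Lower Bound

**Theorem 2:** If $\theta$ is uniform on $[0,\Delta]$, then every scheme satisfies
$$\bar R\triangleq\mathbb E\ln\big(1+(\hat\theta-\theta)^2\big)\ge\frac{1-o(1)}{nK(r)}.$$

*Proof:* Since $nK(r)\to\infty$, we may assume $\bar R\le1$. Let $\bar H$ and $\bar I$ be the averages over $[0,\Delta]$ of $\sum_ih_{A_i}$ and $\sum_ij_{A_i}$.

Comparison with the Cauchy density centered at $\hat\theta$ bounds the differential entropy of $\theta$ given $M^n$ by $\ln\pi+\bar R$. Thus
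$$\ln\Delta-\ln\pi-\bar R\le I(\theta;M^n)\le n\ln2-\bar H,$$
so $\bar H\le nr+3$.

Concatenate the pieces $A_i\cap[0,\Delta)$ into a region $A$ of period $n\Delta$. Then
$$H(A)\le r+3/n+C/\Delta,\qquad J(A)\ge\bar I/n-C/\Delta.$$
Here $1/n=o(r)$. Also $1/\Delta=o(r)$, because $\Delta\ge2^{n/2}$ whenever $r\le\frac12\ln2$. By (5), $\bar I\le(1+o(1))nK(r)$.

Fix $w\in(0,1)$. Let $U$ be uniform on $[0,\Delta-w]$, and let $W$ be independent with density $\frac2w\sin^2(\pi x/w)$ on $[0,w]$. The prior $\theta=U+W$ has density at most $1/(\Delta-w)$. Given $U$, projecting $\hat\theta$ onto $[U,U+w]$ leaves a squared error of at most
$$\min\{(\hat\theta-\theta)^2,w^2\}\le(1+w^2)\ln\big(1+(\hat\theta-\theta)^2\big).$$

The van Trees inequality [10] bounds the mean squared error below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The latter is $4\pi^2/w^2$ for $W$. Applying the inequality given $U$, and then Jensen's inequality, we obtain
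$$(1+w^2)\frac{\Delta\bar R}{\Delta-w}\ge\Big(\frac{\Delta\bar I}{\Delta-w}+\frac{4\pi^2}{w^2}\Big)^{-1}.\tag{6}$$
Let $n\to\infty$ and then $w\to0$. $\square$

### D. Estimation from Scrambled Detection Regions

To attain this bound, the same bit must serve for both localization and refinement. Each encoder will add, modulo two, the output of a periodic detector to a code bit that describes the coarse position of its sample. The estimator decodes the coarse position, treating the detector outputs as channel noise. It then recovers that noise and estimates the fine position from it.

**Theorem 3:** $R_n\sim1/(nK(r))$.

We use two lemmas. Write $\|x\|_P$ for the distance from $x$ to $P\mathbb Z$.

**Lemma 4:** There is an absolute constant $c_0>0$ with the following property. Let $A$ be periodic, with $J(A)>0$ and $H(A)<\rho<\ln2$. For large $N$ there are a scheme with $N$ encoders and a number $P$, with $1\le Pe^{-N(\ln2-\rho)}\le4N^3$, such that for each $\theta\in\mathbb R$ some event $G$ satisfies
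$$\mathbb P(G^c)\le e^{-c_0(\rho-H(A))^2N},\qquad\mathbb E\big[\|\hat\theta-\theta\|_P^2\mathbf 1_G\big]\le\frac{1+o(1)}{NJ(A)}.$$
The $o(1)$ is uniform in $\theta$.

**Lemma 5:** Let $\hat\theta$ be any estimator and let $P$ be large. With $g=\max\{0,\lceil\log_2(12\Delta/P)\rceil\}$ further encoders, one can form $\check\theta$ such that, for every $\theta\in[0,\Delta]$,
$$(\check\theta-\theta)^2\le\|\hat\theta-\theta\|_P^2+16\xi^2,\qquad\text{where }\ \mathbb E\xi^2\le Ce^{-cP^2}.$$

*Proof of Theorem 3:* Fix $A$ and $\rho$ as in Lemma 4, and take $N=\min\{n,\lfloor(nr-4)/\rho\rfloor\}$. Then $N\to\infty$, and $N+g\le n$ because $\ln24<4$. The event $G^c$ contributes at most $\mathbb P(G^c)\ln(1+P^2)=o(1/N)$ to the risk. The lemmas therefore give $R_n\le(1+o(1))/(NJ(A))$.

Pass to a subsequence on which $r\to r_0$. If $r_0>0$, take $\rho<r_0$. Then $N=n$ eventually, and by continuity of $K$ we can make $J(A)$ arbitrarily close to $K(r_0)$.

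If $r_0=0$, then $N\sim nr/\rho$. We can make $J(A)/\rho$ arbitrarily close to $\lim_{x\downarrow0}K(x)/x$, which is finite by Theorem 6 below. In both cases the bound matches Theorem 2. $\square$

*Proof of Lemma 4:* Let $T$ be a period of $A$, and write $H=H(A)$ and $J=J(A)$. Constants in $O(\cdot)$ may depend on $A$. Choose a multiple $\Lambda$ of $T$ in $[N^3,2N^3]$. The event $E=\{\max_i|Z_i|\le N\}$ fails with probability at most $Ne^{-N^2/2}$.

*Step 1: a pilot estimate modulo $\Lambda$.* We use multiscale phase estimation, as in [11]. Let $N'=\lceil N^{3/4}\rceil$. For each $P_l=2^{-l}\Lambda\ge1$, $l\ge0$, let $N'$ encoders compare $\cos(2\pi X/P_l)$ with the levels $-1+2i/N'$, $1\le i\le N'$. Let another $N'$ do the same with the sine. This uses $o(N)$ encoders in total.

The rescaled averages of these bits estimate $e^{-2\pi^2/P_l^2}\big(\cos\frac{2\pi\theta}{P_l},\sin\frac{2\pi\theta}{P_l}\big)$ with bias $O(1/N')$. The angle of this pair gives an estimate $\tau_l$ of $\theta$ modulo $P_l$. By Hoeffding's inequality, with probability at least $1-e^{-N^{1/13}}$,
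$$\|\tau_l-\theta\|_{P_l}\le\tfrac12P_lN^{-1/3}\quad\text{for all }l.$$
On $E$ we have $\|\tau_l-\theta\|_{P_l}\le P_l/8$ whenever $P_l\ge100N$, since each sine and cosine is then within $2\pi/100$ of its value at $\theta$.

Successively replace $\tau_l$ by its representative nearest to $\tau_{l-1}$. This choice is correct as long as the errors are at most $P_l/8$, and it never moves the estimate by more than $P_l/2$. Reduce the last estimate to $\tau\in[0,\Lambda)$, and write $\theta=\tau+k\Lambda+\delta$ with $k\in\mathbb Z$ and $|\delta|\le\Lambda/2$. Then
$$\mathbb P(|\delta|>N^{-1/3})\le e^{-N^{1/13}},\qquad|\delta|\le200N\ \text{ on }E.\tag{7}$$
Only the estimator uses $\tau$.

*Step 2: the remaining encoders.* Index them by $0\le i<\nu$, where $\nu=N-o(N)$. Put $s=\lceil N(1-\rho/\ln2)\rceil$ and $P=\Lambda(2^s-1)$. Let $\zeta$ generate the multiplicative group of $\mathbb F_{2^s}$, and let $\lambda_i:\mathbb F_{2^s}\to\mathbb F_2$ be linear maps, chosen below. Encoder $i$ sends
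$$M_i=B_i\oplus\lambda_i\big(\zeta^{k_i(X_i)}\big),\qquad B_i=\mathbf 1\{X_i+iT/\nu\in A\},\qquad k_i(x)=\Big\lfloor\frac x\Lambda+\frac i\nu\Big\rfloor.$$

Jumps of different functions $k_i$ are at least $N^2$ apart. So on $E$, by (7), $k_i(X_i)=k+k_i(\tau)$ for all but at most one $i$. Hence $M\oplus B$ is within Hamming distance one of $c_\tau(\zeta^k)$, where
$$c_\tau(u)=\big(\lambda_i(u\zeta^{k_i(\tau)})\big)_{i<\nu}.$$
As $\tau$ varies, there are at most $\nu$ such linear maps.

*Step 3: decoding $k$.* We adapt the random linear coding argument of Elias [12]. The function $\theta\mapsto\ln\mathbb P_\theta(B=b)$ is $T$-periodic and $O(\nu)$-Lipschitz. Comparison with a grid of $\nu$ points shows that $\bar P(b)=\sup_\theta\mathbb P_\theta(B=b)$ has total mass $O(\nu)$. With $\epsilon=(\rho-H)/2$, the set
$$\mathcal S=\{b:\bar P(b)\ge e^{-\nu(H+\epsilon)}\}$$
therefore has size $O(\nu e^{\nu(H+\epsilon)})$.

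The variables $Y_i=-\ln\mathbb P_\theta(B_i)$ are independent and nonnegative, and $\mathbb Ee^{Y_i/2}\le\sqrt2$. Their means form a Riemann sum equal to $\nu H+O(1)$. Bernstein's inequality gives $\mathbb P_\theta(B\notin\mathcal S)\le e^{-c\epsilon^2N}$.

Call $b$ *bad* if $b\oplus c_\tau(u)$ is within distance two of $\mathcal S$ for some $\tau$ and some $u\ne0$. If the $\lambda_i$ are independent and uniform, each such $c_\tau(u)$ is uniform. A given $b$ is then bad with probability at most
$$\nu^32^{s-\nu}|\mathcal S|\le e^{-\epsilon N+o(N)}.$$
Fix maps $\lambda_i$ for which the bad words have total $\bar P$-mass at most $e^{-\epsilon N+o(N)}$.

Let $G$ be the event that $E$ holds, $B\in\mathcal S$, and $B$ is not bad. Its probability is as required. On $G$, by linearity, $u=\zeta^k$ is the only element for which $M\oplus c_\tau(u)$ is within distance one of $\mathcal S$. The estimator thus learns $k$ modulo $2^s-1$. It also learns $\tilde B=M\oplus c_\tau(\zeta^k)$, which differs from $B$ in at most one place. If no unique $u$ exists, it outputs $0$.

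*Step 4: refinement.* Let $p_i,p_i'$ be the values of $p=\phi*\mathbf 1_A$ and its derivative at $\tau+iT/\nu$. Define, modulo $P$,
$$\hat\theta=\tau+k\Lambda+\frac1{\nu J}\sum_i\frac{p_i'(\tilde B_i-p_i)}{p_i(1-p_i)}.$$
Replacing $\tilde B$ by $B$ changes the last term by $O(1/N)$ on $G$. Given the pilot, the $B_i$ are independent with means $p_i+\delta p_i'+O(\delta^2)$. Moreover,
$$\sum_i\frac{p_i'^2}{p_i(1-p_i)}=\nu J+O(1).$$
When $|\delta|\le N^{-1/3}$, the modified term therefore has mean $\delta+O(N^{-2/3})$ and variance $(1+o(1))/(NJ)$. On the rest of $G$ the error is $O(N)$, which contributes $o(1/N)$ by (7). $\square$

*Proof of Lemma 5:* We use a Gray code, as in [3]. Let $w=P/12$. For $0\le l<g$, one encoder uses the region whose indicator switches at the odd multiples of $2^lw$. These bits label the $2^g$ cells of length $w$ in $[0,2^gw]\supset[0,\Delta]$. Let $\tilde\theta$ be the center of the cell with the received label.

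Let $d_l$ be the distance from $\theta$ to the nearest switch of bit $l$. That bit is wrong with probability at most $e^{-d_l^2/2}$. Reflecting $\theta$ and its cell in this switch flips only bit $l$, and preserves $d_{l'}$ for $l'<l$. Applying the reflections for the wrong bits from coarse to fine gives
$$|\tilde\theta-\theta|\le\frac w2+2\sum_{l\text{ wrong}}d_l\le3w+\xi,\qquad\xi=2\sum_{l\text{ wrong},\ d_l\ge w}d_l.$$
Here we used that the $d_l$ are distances to distinct points of $w\mathbb Z$. The same fact and Minkowski's inequality give $(\mathbb E\xi^2)^{1/2}\le Cwe^{-w^2/4}$.

Let $\Psi$ be the $P$-periodic triangle wave equal to the identity on $[-3w,3w]$, and put $\check\theta=\tilde\theta+\Psi(\hat\theta-\tilde\theta)$. If $\xi=0$, then $|\check\theta-\theta|\le\|\hat\theta-\theta\|_P$, since $\Psi$ is 1-Lipschitz. Otherwise $\xi\ge2w$, and $|\check\theta-\theta|\le6w+\xi\le4\xi$. $\square$

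Theorem 3 also gives the Bayes risk under the normal prior of Section I-A, provided $m/\ln n\to\infty$. For the upper bound, use the scheme for $[-n\Delta,n\Delta]$ and clip the estimate to that interval. For the lower bound, write the prior as a scale mixture of centered uniform laws, and apply Theorem 2 and Fatou's lemma.

### E. Optimal Detection Regions

Let $S_L=\bigcup_{k\in\mathbb Z}[2kL,(2k+1)L)$ be the square wave of half-period $L$.

*1) A sharp upper bound:*

**Theorem 6:** Every periodic region satisfies $J(A)\le H(A)$, and $K(r)/r\to1$ as $r\to0$.

The proof rests on a stronger inequality, which we will also need for the exact optimum. Put
$$d_f=\tfrac17\min(p,1-p)\,(1-|y'|)\ge0,$$
with $d_f=0$ for trivial $f$.

**Lemma 7:** Suppose that $f:\mathbb R\to[0,1]$ is identically $0$ or identically $1$ near each of $\pm\infty$. Then
$$\int(h_f-j_f)\ge\int d_f.$$
For a half-line, both sides vanish.

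*Proof of Theorem 6:* Apply Lemma 7 to $A\cap[0,b]$, use Lemma 1(iii), and let $b\to\infty$. This gives $J(A)\le H(A)$.

By Lemma 1(iii), as $L\to\infty$ we have $LH(S_L)\to\int h(\Phi)$ and $LJ(S_L)\to\int\eta$. These limits are equal by Lemma 7. Since $K(r)/r$ is monotone, it tends to $1$. $\square$

*Proof of Lemma 7:* Let $\Gamma(t)=t\,h(\Phi(t))-\phi(t)\ell(t)$. Differentiation gives
$$\Gamma'=h(\Phi)-\eta,\qquad(\Gamma/t)'=-\phi\cdot(\ell/t)'.$$
Since $\Gamma(0)=\Gamma(\infty)=0$, the first identity proves the claim for half-lines. By (4), $\ell$ is convex on $[0,\infty)$, so $\ell/t$ increases. The second identity then shows that $\Gamma\ge0$ there.

For nontrivial $f$, the function $p$ is analytic and nonconstant. Its critical points cut the line into intervals on which it is strictly monotone. We prove the inequality on each such interval.

*Case 1: $p=1/2$ at some point of the closed interval.* Then $y$ runs between $-t_0$ and $t_1$, for some $t_0,t_1\in[0,\infty]$. Since $y'^2\le|y'|$,
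$$h_f-j_f\ge h(p)(1-|y'|)+\Gamma'(y)|y'|.$$
The first term is at least $d_f$. The second integrates to $\Gamma(t_0)+\Gamma(t_1)\ge0$.

*Case 2: $p\ne1/2$ throughout.* By complementing $f$ we may assume $p<1/2$. The maximum $p_0$ of $p$ on the interval is attained at a finite endpoint, where $p'=0$. The function $e^{\theta^2/2}p(\theta)$ is a Laplace transform, hence log-convex. Thus $v=\ln(p_0/p)$ satisfies $v''\le1$. Integrating from that endpoint gives $v'^2\le2v$.

Write $p=p_0e^{-x^2/2}$ with $x=\sqrt{2v}$. Then $|x'|\le1$ and $j_f=px^2x'^2/(1-p)$. Because $p\le p_0<1/2$,
$$\frac{x^2}{1-p}\le x^2(1+e^{-x^2/2})\le x^2+\frac2e,\qquad\frac{h(p)}p\ge\ln\frac1p+\ln2\ge\frac{x^2}2+2\ln2.$$
As $h(p)\ge p/7$ and $2/e-2\ln2+1/7<-1/2$, we obtain
$$j_f-h_f+\frac p7\le|x'|\Big(\frac{px^2}{1-p}-h(p)+\frac p7\Big)\le\frac{p_0}2(x^2-1)e^{-x^2/2}|x'|.$$
The right side has nonpositive integral, since $\int_0^t(x^2-1)e^{-x^2/2}dx=-te^{-t^2/2}$. Finally, $d_f\le p/7$. $\square$

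Combining Theorems 3 and 6 with (2), we find that
$$R_n\sim\frac1{m\ln2}\sim2D^\star\qquad\text{when }m/n\to0.$$

*2) The exact optimum for small $r$:* Rescaling and the heat equation give $L\frac{d}{dL}H(S_L)=-J(S_L)$. Thus $H(S_L)$ decreases strictly to $0$.

**Theorem 8:** There is $r_1>0$ such that, for $0<r\le r_1$,
$$K(r)=J(S_L),\qquad\text{where }L\text{ is determined by }H(S_L)=r.$$

For $T$-periodic $f:\mathbb R\to[0,1]$, let
$$F(f)=\int_0^T\mathcal L(p,p')\,d\theta,\qquad\mathcal L(p,v)=\frac{v^2}{p(1-p)}-\mu h(p).$$
Weak-$*$ convergence of $f$ implies locally uniform convergence of $p$ and $p'$. By Lemma 1(ii), the same then holds for $h_f$, $j_f$ and $d_f$. In particular, $F$ has a maximizer.

**Lemma 9:** Fix $L_0$. If $|\mu-1|$ is small enough and $T$ is large enough, every maximizer of $F$ is a.e. the indicator of a set whose boundary points are at least $L_0$ apart.

**Lemma 10:** There is $L_0$ with the following property. Let one period consist of $2\kappa$ intervals of lengths $g_1,\dots,g_{2\kappa}$, alternately inside and outside the region. For every $\kappa$ and every $\mu\in[0,2]$, $F$ is a strictly concave function of the lengths on $[L_0,\infty)^{2\kappa}$.

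*Proof of Theorem 8:* Let $V(\mu)=\sup_A\{J(A)-\mu H(A)\}$. A periodic region has arbitrarily large periods, and $F$ is invariant under cyclic shifts of the lengths. For $\mu$ near $1$, the two lemmas therefore give
$$V(\mu)=\max_{L_0\le L\le\infty}\{J(S_L)-\mu H(S_L)\},$$
where both terms are $0$ at $L=\infty$.

By Lemma 10, $L(J(S_L)-\mu H(S_L))$ is strictly concave in $L$. The expression being maximized is thus strictly concave in $1/L$, and it has a unique maximizer $L(\mu)$. By the envelope theorem, $V$ is differentiable and $V'(\mu)=-H(S_{L(\mu)})$.

Now let $\mu$ be a supergradient of $K$ at $r$. By Theorem 6, $\mu\to1$ as $r\to0$. We have $V(\mu')\ge K(r)-\mu'r$ for all $\mu'\ge0$, with equality at $\mu'=\mu$. For small $r$ this gives $r=-V'(\mu)=H(S_{L(\mu)})$, and then $K(r)=J(S_{L(\mu)})$. $\square$

*Proof of Lemma 9:* Take maximizers $f_i$ with $\mu_i\to1$ and $T_i\to\infty$. Translates of maximizers are maximizers. It therefore suffices to find a subsequence along which $f_i$ is an indicator with at most one jump in $[-L_0,L_0]$. We may assume that the $f_i$ are nontrivial and converge weak-$*$ to some $f$.

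*Step 1: $f$ is trivial or a half-line.* Write $e_f=h_f-j_f$. If $\tilde f$ differs from $f$ only on a bounded interval, then
$$\int(e_{\tilde f}-e_f)\ge0.\tag{8}$$
To see this, replace $f_i$ by $\tilde f$ on that interval in each period, use maximality, and pass to the limit by Lemma 1(iii).

Let $g$ be trivial or a half-line with endpoint $0$, and let $a<0<b$. Let $f^{\rm in}$ equal $f$ on $[a,b]$ and $g$ elsewhere. Let $f^{\rm out}$ equal $g$ on $[a,b]$ and $f$ elsewhere. By Lemma 1(iii), the function
$$\Xi=e_{f^{\rm in}}+e_{f^{\rm out}}-e_f-e_g$$
is bounded by $Ce^{-d^2/8}$ at distance $d$ from $\{a,b\}$. Lemma 7 and (8) give
$$\int d_{f^{\rm in}}\le\int e_{f^{\rm in}}\le\int\Xi\le C.\tag{9}$$
Letting $[a,b]$ grow, Fatou's lemma shows that $\int d_f<\infty$.

It follows that $\liminf p(1-p)=0$ at each of $\pm\infty$. Otherwise some limit of translates of $f$ would have $d\equiv0$ and $p(1-p)$ bounded away from zero, contradicting Lemma 1(i).

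Choose $a\to-\infty$ and $b\to\infty$ along which $p$ has limits in $\{0,1\}$, and let $g$ take these two values on the respective sides. Recentered at $a$, all four functions in $\Xi$ converge to the same trivial function, and likewise at $b$. Dominated convergence gives $\int\Xi\to0$. Now (9) gives $d_f\equiv0$, and Lemma 1(i) proves the claim.

*Step 2: the first variation.* Put $z_1=p'/p$ and $z_0=-p'/(1-p)$. Then $\mathcal L_p=z_0^2-z_1^2+\mu\ell(y)$ and $\mathcal L_v=2(z_1-z_0)$. The gradient of $F$ is therefore
$$s(x)=\mathbb E\big[(Z+z_0)^2-(Z+z_1)^2+\mu\ell(y)\big],$$
where $z_0,z_1,y$ are evaluated at $x+Z$. A maximizer equals $1$ a.e. on $\{s>0\}$ and $0$ a.e. on $\{s<0\}$. By Lemma 1(i), $y$ is 1-Lipschitz, $|z_0|\le1+y^+$, and $|z_1|\le1+y^-$.

If $f\equiv0$, then $y_i\to-\infty$ uniformly on $[-L_0,L_0]$. On that interval,
$$s_i(x)\le\mathbb E(1+2|Z|)^2+\mu_i\,\mathbb E\,\ell(y_i(x)+|Z|)\to-\infty.$$
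So eventually $f_i=0$ there. The case $f\equiv1$ is symmetric.

If $f$ is a half-line, the same bounds and dominated convergence show that $s_i$ and $s_i'$ converge locally uniformly. Up to translation and reflection we have $p=\Phi$. By (4), the limit of $s_i$ is then the convolution of $\phi$ with
$$\mathcal L_p-(\mathcal L_v)'=t\,\ell'(t)(1-\omega(t))+\ell(t).$$
This function is odd and strictly increasing, so the convolution has positive derivative. Eventually $s_i$ is strictly monotone on $[-L_0,L_0]$, and $f_i$ has at most one jump there. $\square$

*Proof of Lemma 10:* Number the intervals by $k\in\mathbb Z$, and first treat all lengths as independent variables. Fix $k$ and write $g=g_k$. At position $x\in[0,g]$ in this interval, the sample falls in an interval of the opposite type with probability
$$q(x)=a(x)+b(g-x),\qquad a(x)=\sum_{i\ge0}(-1)^i\Phi(-x-g_{k-1}-\dots-g_{k-i}).$$
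The function $b$ is defined likewise from $g_{k+1},g_{k+2},\dots$. The interval contributes $F_k=\int_0^g\mathcal L(q,q')\,dx$ to $F$.

Put $w=q(1-q)$ and $x_*=\min(x,g-x)$. For large $L_0$ we have $w\ge c\phi(x_*)/(1+x_*)$ and $|q'|\le C\phi(x_*)$. Hence, at $(q,q')$,
$$|\nabla\mathcal L|\le C(1+x_*)^2,\qquad|\nabla^2\mathcal L|\le C(1+x_*)^3/\phi(x_*).\tag{10}$$

*The main term.* Write $\partial_l=\partial/\partial g_l$. By translation invariance, $\partial_k^2F_k$ is minus the mixed derivative in the two endpoints of the interval. Put $\alpha(x)=-a'(x)$ and $\beta(x)=-b'(g-x)$. The boundary terms are $O(g\phi(g))$, and computing the Hessian of $\mathcal L$ gives
$$\partial_k^2F_k=\int_0^g\frac{\alpha\beta}w\Big[2\Big(\frac{\alpha'}\alpha-\frac{w'}w\Big)\Big(\frac{\beta'}\beta-\frac{w'}w\Big)+\frac{2q'^2}w+\mu\Big]dx+O(g\phi(g)).$$
Substitute $x=g/2+u/g$. For fixed $u$, as $g\to\infty$ and uniformly in the other lengths,
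$$\frac{\alpha\beta}w\sim\frac{g\,\phi(g/2)}{4\cosh(u/2)},\qquad\frac1g\Big(\frac{\alpha'}\alpha,\frac{\beta'}\beta,\frac{w'}w\Big)\to\frac12\Big(-1,\,1,\,\tanh\frac u2\Big).$$
On the whole interval the bracket is $O(g^2)$, and $\alpha\beta/w\le Cg\phi(g/2)e^{-|u|/2}$. Dominated convergence gives $\partial_k^2F_k\sim-\frac\pi8g^2\phi(g/2)$. For large $L_0$, therefore,
$$\partial_k^2F_k\le-e^{-g_k^2/8}.\tag{11}$$

*The other terms.* Put $\delta_k=g_k$. For $l<k$ put $\delta_l=g_l+\dots+g_{k-1}$, and define $\delta_l$ symmetrically for $l>k$. We claim that
$$|\partial_l\partial_{l'}F_k|\le Ce^{-(\delta_l^2+\delta_{l'}^2)/9}\qquad\text{for }(l,l')\ne(k,k).\tag{12}$$

For $l<k$, any first or second derivative of $q$ or $q'$ in the lengths that involves $g_l$ is at most
$$C(x+\delta_l)^2\phi(x+\delta_l)\le C\phi(x)e^{-\delta_l^2/3}.$$
For $l>k$, replace $x$ by $g-x$. Together with (10), this proves (12) when $l,l'\ne k$.

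If $l<k=l'$, then $\partial_l\partial_kq=0$, and the integrand is at most
$$Cg^4\,\frac{\phi(x)\phi(g-x)}{\phi(x_*)}\,e^{-\delta_l^2/3}\le Cg^4\phi(g/2)e^{-\delta_l^2/3}.$$
The boundary term is $O(\phi(g)e^{-\delta_l^2/3})$, so (12) holds again. The case $l>k=l'$ is symmetric.

Finally, let $\xi$ be a nonzero periodic perturbation of the lengths, and put $\xi_l^*=e^{-g_l^2/16}|\xi_l|$. We have $\delta_l\ge g_l$ and $\delta_l\ge L_0\max(1,|l-k|)$. By (11) and (12),
$$\nabla^2F[\xi,\xi]\le\sum_{k=1}^{2\kappa}\Big[-(\xi_k^*)^2+C\Big(\sum_{l\in\mathbb Z}e^{-L_0^2\max(1,|l-k|)/21}\,\xi_l^*\Big)^2\Big].$$
The convolution kernel has $\ell^1$ norm tending to zero as $L_0\to\infty$. By Young's inequality, the sum is negative for large $L_0$, whatever $\kappa$ is. $\square$

### F. Squared Error

**Theorem 11:**

(a) There is $\alpha_0>0$ such that $nD_n\to1/K(\ln2)$ whenever $\Delta\to\infty$ and $\Delta\le2^{\alpha_0n}$.

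(b) Whenever $\Delta,m\to\infty$, we have $D_n\ge(1-o(1))\,\pi/(2m)$.

*Proof:* (a) Write $K^*=K(\ln2)=\sup_AJ(A)$. The lower bound follows from Theorem 2.

For periodic $A$, let $\langle\cdot\rangle$ denote the average over a period. Since $|p''|\le1$, integration by parts gives $\langle p'^2\rangle\le\langle|p-\frac12|\rangle$. Where $|p-\frac12|\le\frac14$ we have $j_A\le\frac{16}3p'^2$. Elsewhere $j_A\le\frac2\pi\le\frac8\pi|p-\frac12|$. Thus $J(A)\le8\langle|p-\frac12|\rangle$, and Pinsker's inequality gives
$$J(A)^2\le32(\ln2-H(A)).$$
Every region with $J(A)\ge K^*/2$ therefore has $H(A)\le\ln2-\gamma$, where $\gamma=(K^*)^2/128$.

Choose $0<\beta<\min\{\gamma/2,\,c_0\gamma^2/8\}$ and put $\rho=\ln2-\beta$. For each such region, $P^2\,\mathbb P(G^c)$ in Lemma 4 is exponentially small. The proof of Theorem 3 then applies to squared error. If $\ln\Delta\le\beta n/2$, it has $N=n$ eventually and gives $\limsup nD_n\le1/J(A)$. Let $J(A)\to K^*$.

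(b) We use a Rényi-entropy argument in the spirit of Arıkan [13]. Let $\theta$ be uniform on $[0,\Delta]$. We may assume that the mean squared error is at most $1$. The Cauchy–Schwarz inequality with weight $1+(\hat\theta(b)-\theta)^2$ gives
$$\frac1\Delta\int_0^\Delta\sum_{b\in\{0,1\}^n}\sqrt{\mathbb P_\theta(M^n=b)}\,d\theta\le\sqrt{2\cdot\frac{\pi2^n}\Delta}=\sqrt{2^{m+1}\pi}.$$
With $p_i=\phi*\mathbf 1_{A_i}$, the integrand equals
$$\prod_i\Big(1+2\sqrt{p_i(1-p_i)}\Big)^{1/2}\ge2^{\frac\pi4\sum_ij_{A_i}}.$$
Here we used $1+x\ge2^x$ on $[0,1]$ and Lemma 1(ii). Jensen's inequality now gives $\bar I\le\frac2\pi(m+3)$, and (6) completes the proof. $\square$

Part (a) shows that an exponentially wide range can be covered with no loss in the leading constant, compared with a range that grows arbitrarily slowly. Since $\pi/2>1/\ln2$, part (b) and Theorem 6 show that $D_n$ exceeds $R_n$ by a constant factor when $m/n$ is small. Theorem 3 therefore cannot be extended to squared error over the whole range of $\Delta$.
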